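\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
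\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title[HDLSS PCA without independent factors]{HDLSS Principal Component Analysis without Independent Factors:\\
Gaussian Dual Noise, Latent Covariances, and the Poisson Tail Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine the form of the noise in the dual Gram matrix of high-dimension, low-sample-size data whose coordinates are arbitrarily dependent. Suppose that the inner product of two observations has tails lighter than Poisson, or that all linear functionals of one observation do. Then every limit of the off-diagonal Gram matrix, on the scale of its fluctuations, is the score matrix plus conditionally independent Gaussian entries with a positive semidefinite variance kernel. Nothing is assumed about the covariance spectrum, and the conclusion fails for Poisson inner products. For directionally sub-Gaussian data we also prove two nonasymptotic results. The Hanson--Wright inequality always holds when it is centered at a bounded random covariance matrix, and the Gaussian approximation of characteristic functions has the same optimal rate as for independent coordinates. We deduce the limit laws of the cross-data matrix at the critical spike size, a fourth-moment criterion for the classical noise limit, and a distribution-free test for a strong spike with a fixed number of observations.
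\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
In the high-dimension, low-sample-size (HDLSS) regime, principal component analysis (PCA) works with the inner products of $n$ observations in $\R^d$, where $d\gg n$. \citet{HallMarronNeeman2005} showed that, under a mixing condition on the coordinates, this Gram matrix is to first order a multiple of the identity. \citet{AhnEtAl2007} and \citet{JungMarron2009} developed this geometric representation into a theory of PCA. The noise-reduction methodology (NRM) of \citet{YataAoshima2012} subtracts the first-order term, and the cross-data-matrix methodology (CDM) of \citet{YataAoshima2010} avoids it by using only off-diagonal entries. Both methods are therefore limited by the second-order term, the off-diagonal noise.

For independent coordinates this noise is asymptotically Gaussian; see \citet{BubeckGanguly2018} for a strong form. Real features are dependent, and one would like to assume only that linear functionals of an observation have light tails. \citet{Nakayama2026} examines this assumption and shows that it does not support the usual theory. His example is a uniform vector on a sphere multiplied by a random radius. It is sub-Gaussian in every direction, yet its squared norm does not concentrate. He consequently assumes independent factors, and lists dependent Hanson--Wright conditions as an open problem.

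The example replaces one covariance matrix by a mixture of two. We show that this is the only kind of failure that light tails allow. The off-diagonal noise is still Gaussian, and dependence can only make its variance a function of the two observations involved. This is a central limit theorem in which no independence, mixing, or martingale structure is assumed within an observation. Normality is forced by the positive semidefiniteness of inner products.

Several earlier results are close. Projections of a dependent vector on a \emph{uniformly random} direction are asymptotically mixed normal \citep{Sudakov1978,DiaconisFreedman1984,Weizsacker1997}, but in a Gram matrix both vectors have the unknown law. Inner products of log-concave vectors are studied by \citet{JiangLeeVempala2020}; our laws may be discrete or multimodal. The representation of exchangeable arrays \citep{Aldous1981} gives conditional independence without restricting the conditional law. The Dovbysh--Sudakov theorem \citep[see][]{Panchenko2010} describes positive semidefinite exchangeable arrays with a finite diagonal, and these have no off-diagonal noise. In the HDLSS limit the diagonal may diverge. For quadratic forms, \citet{HsuKakadeZhang2012} bound the upper tail of nonnegative forms in any sub-Gaussian vector, and \citet{Adamczak2015} obtains both tails under convex concentration. Our nonasymptotic results build on the convex comparison theorem of \citet{vanHandel2025} and on the coupling with which \citet{HuaSongTudose2026} solved Talagrand's convexity problem.

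\subsection{Contributions}
There are four main results.
\begin{enumerate}
\item Under tails lighter than Poisson, all limits of the off-diagonal Gram matrix are conditionally Gaussian around the score matrix (Theorem~\ref{thm:main}). As a condition on inner products, the tail threshold is sharp (Section~\ref{sec:failure}).
\item Every directionally sub-Gaussian vector satisfies the two-sided Hanson--Wright inequality around a bounded latent covariance (Theorem~\ref{thm:hw}).
\item For such vectors, the characteristic function of any bilinear form satisfies a dimension-free bound of Lyapunov type (Theorem~\ref{thm:rate}). For an isotropic bulk, the error is of the optimal order $d^{-1/2}$ at fixed $n$, and tends to zero whenever $n/d\to0$ (Corollary~\ref{cor:joint}).
\item We identify the CDM limits at the critical spike size, characterize the classical noise limit by one fourth moment, and obtain a sign test for a strong spike (Section~\ref{sec:cdm}).
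\end{enumerate}
The second result is a short consequence of the two recent theorems just cited. The first does not use them, and the third needs a substantial further argument.

\section{Model, tail conditions, and notation}\label{sec:setup}
\subsection{Dual representation}
For each $d$, let $x,x_1,x_2,\ldots\in\R^d$ be independent and identically distributed with mean zero and covariance $\Sigma=\Sigma_d\ne0$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma$, padded with zeros, and $h_i$ for the eigenvectors. The standardized scores are $z_i(x)=h_i^\top x/\sqrt{\lambda_i}$, with $z_i=0$ if $\lambda_i=0$. Put
\begin{equation}
q=\norm{\Sigma}_\F,\qquad
W_{jk}=\frac{x_j^\top x_k}{q}=\sum_i\frac{\lambda_i}{q}z_i(x_j)z_i(x_k)\qquad(j\ne k).
\end{equation}
Then $\E W_{jk}=0$ and $\E W_{jk}^2=1$.

For a signal rank $m\ge0$ with $\lambda_{m+1}>0$, let $\Pi_0$ be the projection onto the span of $h_{m+1},\ldots,h_d$, and set
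\begin{equation}
\tau_0=\tr(\Pi_0\Sigma),\qquad q_0=\norm{\Pi_0\Sigma}_\F,\qquad b_0=\lambda_{m+1},\qquad
W^0_{jk}=\frac{x_j^\top\Pi_0x_k}{q_0}.
\end{equation}
Let $X=[x_1,\ldots,x_n]$, $P_n=I_n-n^{-1}\ind_n\ind_n^\top$, and $r=n-1$. The dual sample covariance is $S_D=r^{-1}P_nX^\top XP_n$. Following \citet{Nakayama2026}, we call $A_s=r^{-1}P_nX^\top(I-\Pi_0)XP_n$ the score oracle.

\subsection{Three tail conditions}
Let $\norm{Z}_p=(\E\abs{Z}^p)^{1/p}$ and $\norm{Z}_{\psi_2}=\inf\{t>0:\E e^{Z^2/t^2}\le2\}$. The $L^p$ norms of a Poisson variable grow like $p/\log p$.

\begin{assumption}[Sub-Gaussian directions, SG-D]
For a constant $K\ge1$, we have $\norm{u^\top x}_{\psi_2}\le K(u^\top\Sigma u)^{1/2}$ for all $d$ and $u\in\R^d$.
\end{assumption}

\begin{assumption}[Light-tailed directions, LT-D]
For a finite function $\omega(p)=o(p/\log p)$, we have $\norm{u^\top x}_p\le\omega(p)(u^\top\Sigma u)^{1/2}$ for all $d$, $u\in\R^d$, and $p\ge2$.
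\end{assumption}

\begin{assumption}[Light-tailed inner products, LT]
Let $\rho(x)=(x^\top\Sigma x)^{1/2}/q$, so that $\E\rho(x)^2=1$. For every $R<\infty$, the function
\begin{equation}
\omega_R(p)=\limsup_{d\to\infty}\,\norm{W_{12}\ind\{\rho(x_1)\le R,\ \rho(x_2)\le R\}}_p
\end{equation}
is finite and is $o(p/\log p)$ as $p\to\infty$.
\end{assumption}

SG-D implies LT-D, as does a uniform bound $Ce^{-ct^\alpha}$ with $\alpha>1$ on the tails of standardized linear functionals. LT-D implies LT, because conditioning on $x_2$ gives $\omega_R\le R\omega$. LT also follows from the scalar condition $\limsup_d\norm{W_{12}}_p=o(p/\log p)$.

\subsection{Notation table}
The Euclidean norm is $\abs{\cdot}$, and $C,c$ are positive absolute constants that may change between lines. Table~\ref{tab:notation} lists the objects introduced later.

\begin{table}[ht]
\centering
\caption{Notation used in the proofs.}\label{tab:notation}
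\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.74\textwidth}@{}}
\toprule
Symbol & Meaning\\
\midrule
$\theta_j,\ Y_{jk}$ & limiting latent type of $x_j$ and limit of $W_{jk}$\\
$\mu_a,\ \kappa_a$ & moments and cumulants of $Y_{12}$ given $(\theta_1,\theta_2)$\\
$v$ & variance kernel $\kappa_2$\\
$g=y+w$ & Gaussian completion of a normalized sub-Gaussian vector $y$\\
$V,\ \Gamma$ & conditional covariance of $w$, and $\Gamma=I-V$\\
$\Sigma_x$ & latent covariance of the observation $x$\\
$b,\ Q,\ \Delta$ & $\norm{A}_\op$, $1+\norm{A}_\F^2$, and $\tr(A^\top\Gamma A\Gamma')$ for a bilinear form $y^\top Ay'$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analytic and Gaussian tools}\label{sec:tools}
\begin{lemma}[Ostrovskii's theorem]\label{lem:ost}
If a characteristic function $f$ is entire, has no zeros, and satisfies $\log^+\log^+\abs{f(z)}=o(\abs z)$ as $\abs z\to\infty$, then its distribution is normal, possibly with variance zero.
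\end{lemma}
This extension of the theorem of \citet{Marcinkiewicz1939} is due to \citet{Ostrovskii1962}; \citet{EremenkoFryntov2021} give a short proof. It is the only tool from this section needed in Section~\ref{sec:dual}.

\begin{lemma}[Gaussian facts]\label{lem:gauss}
Let $\zeta,\xi$ be independent standard Gaussian vectors.
\begin{enumerate}
\item[(a)] If $f$ is locally Lipschitz and $f(\zeta)$ is integrable, then
$\E e^{f(\zeta)-\E f(\zeta)}\le\E e^{\pi^2\abs{\nabla f(\zeta)}^2/8}$.
\item[(b)] If $f,h$ are locally Lipschitz and are square integrable together with their gradients, then
\[
\Cov(f(\zeta),h(\zeta))=\int_0^1\E\bigl\langle\nabla f(s\zeta+\sqrt{1-s^2}\,\xi),\nabla h(\zeta)\bigr\rangle\,ds.
\]
\item[(c)] Let $g,g'$ be independent standard Gaussian vectors, possibly of different dimensions, and let $\norm A_\op=b<1$. Relative to their joint law, the Gaussian law with the same marginals and cross-covariance $A$ has density
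\[
M(g,g')=\E_{\xi,\xi'}\exp\{(g+\ii\xi)^\top A(g'+\ii\xi')\},
\]
where $(\xi,\xi')$ is an independent copy of $(g,g')$. Moreover, $\E M^2=\det(I-A^\top A)^{-1}$, and $\E[f(g)h(g')M]\le\norm{f(g)}_{1+b}\norm{h(g')}_{1+b}$ for $f,h\ge0$.
\end{enumerate}
\end{lemma}
Part (a) is the Maurey--Pisier inequality \citep{Pisier1986}, and (b) is the Gaussian covariance identity. Part (c) consists of Mehler's formula and the two-function form of hypercontractivity \citep{Nelson1973}.

\begin{definition}[Gaussian completion]
A \emph{completion} of a random vector $y\in\R^p$ is a random $1$-Lipschitz map $\phi:\R^p\to\R^p$ with the following properties. If $\zeta\sim N(0,I_p)$ is independent of $\cF=\sigma(y,\phi)$ and $w=\phi(\zeta)$, then
\begin{equation}
\E(w\mid\cF)=0,\qquad g:=y+w\sim N(0,I_p).
\end{equation}
We write $V=\E(ww^\top\mid\cF)$, $\Gamma=I-V$, and $\bar\Gamma=\E(\Gamma\mid y)$.
\end{definition}
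The Gaussian Poincar\'e inequality gives $0\preceq V\preceq I$, so $0\preceq\Gamma\preceq I$. A standard Gaussian vector has the completion $\phi=0$, with $\Gamma=I$. Independent completions can be concatenated, and the resulting $\Gamma$ and $\bar\Gamma$ are block diagonal.

\begin{lemma}[Existence of completions]\label{lem:completion}
There is an absolute constant $C_0$ such that every mean-zero $y\in\R^p$ with $\norm{u^\top y}_{\psi_2}\le\abs u/C_0$ for all $u$ has a completion, on a suitable probability space.
\end{lemma}
\begin{proof}
By \citet[Theorem~1.1]{vanHandel2025}, for $C_0$ large enough we have $\E f(y)\le\E f(g/2)$ for every convex $f$, where $g$ is standard Gaussian. If $y$ has finite support, \citet[Proposition~3.3]{HuaSongTudose2026} then provide a coupling in which $\E(g\mid y)=y$ and each conditional law of $g$ has a log-concave density with respect to $N(0,I_p)$. By \citet{Caffarelli2000}, such a law is a $1$-Lipschitz image of $N(0,I_p)$. Centering this map gives $\phi$.

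In general, let $y^{(k)}\to y$ be conditional expectations of $y$ along refining finite partitions. They inherit the convex comparison, so they have completions $\phi^{(k)}$. A $1$-Lipschitz map with Gaussian mean zero satisfies $\abs{\phi(0)}\le\sqrt p$. These maps therefore form a compact set under locally uniform convergence. Take a subsequential limit in law of $(y^{(k)},\phi^{(k)})$. The limit is a completion because $(y,\phi,\zeta)\mapsto y+\phi(\zeta)$ is continuous.
\end{proof}

\section{Gaussian representation of the dual matrix}\label{sec:dual}
A symmetric integrable kernel $v$ on a probability space $(\Theta,\nu)$ is positive semidefinite if $\iint f(\theta)v(\theta,\theta')f(\theta')\,d\nu\,d\nu\ge0$ for every bounded measurable $f$.

\begin{theorem}[Gaussian dual representation]\label{thm:main}
Assume LT. Let $u_d:\R^d\to\R^l$, with $l$ fixed, be any measurable maps such that $u_d(x)$ is tight. Every sequence of dimensions tending to infinity has a subsequence along which $\lambda_i/q\to\ell_i$ for all $i$, and
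\[
\bigl(u_d(x_j),\ z_i(x_j),\ W_{jk}\bigr)_{i,\ j<k}\ \Longrightarrow\
\bigl(\bar u(\theta_j),\ \bar z_i(\theta_j),\ Y_{jk}\bigr)_{i,\ j<k}
\]
in finite-dimensional distributions, where
\begin{equation}\label{eq:main}
Y_{jk}=\sum_{i\ge1}\ell_i\,\bar z_i(\theta_j)\bar z_i(\theta_k)+\sqrt{v(\theta_j,\theta_k)}\;g_{jk}.
\end{equation}
Here the $\theta_j$ are independent with a common law $\nu$ on a space $\Theta$, the functions $\bar u,\bar z_i$ are measurable, and the $g_{jk}$ are independent $N(0,1)$ variables independent of $(\theta_j)$. The series converges in $L^2$. The kernel $v$ is nonnegative and positive semidefinite, and $\iint v\le1$.
\end{theorem}

The proof has three steps. A compactness argument makes the limiting entries conditionally independent. Next, every conditional cumulant is shown to be a positive semidefinite kernel. The cumulants then cannot cancel in a high moment, so light tails make each of them small enough for Lemma~\ref{lem:ost}.

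The first step is standard in the theory of exchangeable arrays and graph limits. We include it because we need latent types that are limits of functions of the observations.

\begin{lemma}[Conditional independence]\label{lem:ci}
Let $\Theta=\R^{\mathbb N}$. There are maps $\vartheta_d:\R^d\to\Theta$, whose coordinates include $u_d$, $\rho$, and all $z_i$, such that $(\vartheta_d(x_j),W_{jk})\Rightarrow(\theta_j,Y_{jk})$ along a subsequence. The $\theta_j$ are independent with a common law $\nu$. Given all of them, the $Y_{jk}$, $j<k$, are independent, and the law of $Y_{jk}$ is a fixed symmetric function of $(\theta_j,\theta_k)$. Its mean is the series in \eqref{eq:main}.
\end{lemma}
\begin{proof}
Let $\varphi$ range over the identity function and the functions $\cos(t\,\cdot)$ and $\sin(t\,\cdot)$ with $t$ rational. The symmetric kernel $\varphi(W_{12})$ has $L^2$ norm at most one. Hence
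\[
\varphi(W_{12})=\sum_i\alpha_{\varphi,i}\,\psi_{\varphi,i}(x_1)\psi_{\varphi,i}(x_2),\qquad \sum_i\alpha_{\varphi,i}^2\le1,
\]
with orthonormal eigenfunctions and with eigenvalues in decreasing order of modulus. Finite lists are padded with zeros. For the identity we take the eigenpairs $(\lambda_i/q,z_i)$.

Let $\vartheta_d$ list $u_d$, $\rho$, and all $\psi_{\varphi,i}$. Each coordinate is tight, and so is each $W_{jk}$. Choose a subsequence along which all $\alpha_{\varphi,i}$ converge and the array converges in law. The $N$th partial sum above then converges, jointly with the array, to a symmetric function $k_{\varphi,N}(\theta_1,\theta_2)$. By Fatou's lemma and the square summability of the limiting eigenvalues, $k_{\varphi,N}$ is Cauchy in $L^2$. Call its limit $k_\varphi$.

Let $Z$ be a finite product of continuous functions bounded by one, each depending on a single $\vartheta_d(x_j)$ or on a single $W_{jk}$ with $\{j,k\}\ne\{1,2\}$. Given $x_3,x_4,\ldots$, it has the form $F(x_1)F'(x_2)$ with $\abs F,\abs{F'}\le1$. Therefore
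\[
\Bigl|\E\Bigl[Z\Bigl\{\varphi(W_{12})-\sum_{i\le N}\alpha_{\varphi,i}\psi_{\varphi,i}(x_1)\psi_{\varphi,i}(x_2)\Bigr\}\Bigr]\Bigr|
\le\abs{\alpha_{\varphi,N+1}}\le N^{-1/2}.
\]
The integrand is bounded in $L^2$. Letting $d\to\infty$ and then $N\to\infty$ shows that $k_\varphi(\theta_1,\theta_2)$ is the conditional expectation of $\varphi(Y_{12})$ given all other variables of the limiting array. The trigonometric functions determine the conditional law, and the identity gives its mean. By exchangeability the same holds for every pair, which proves conditional independence.
\end{proof}

Let $\Theta_R$ be the open set on which the coordinate corresponding to $\rho$ is less than $R$. By LT and the portmanteau theorem,
\begin{equation}\label{eq:limitmoments}
\E\bigl[\abs{Y_{12}}^p\,\ind\{\theta_1,\theta_2\in\Theta_R\}\bigr]\le\omega_R(p)^p.
\end{equation}
Thus the conditional moments $\mu_a(\theta_1,\theta_2)$ and cumulants $\kappa_a(\theta_1,\theta_2)$ of $Y_{12}$ belong to $L^p(\Theta_R^2)$ for all finite $p$. Set $\mu_0=1$.

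For a partition $\pi$ of $\{1,\ldots,a\}$, put $\mu_\pi=\prod_{I\in\pi}\mu_{\abs I}$, $\kappa_\pi=\prod_{I\in\pi}\kappa_{\abs I}$, and $c(\pi)=(-1)^{\abs\pi-1}(\abs\pi-1)!$. Write $\sigma\le\pi$ when $\sigma$ refines $\pi$, and $\pi\wedge\pi'$ for the coarsest common refinement. The moment--cumulant formula and M\"obius inversion give
\begin{equation}\label{eq:mobius}
\mu_\pi=\sum_{\sigma\le\pi}\kappa_\sigma,\qquad\sum_{\pi\ge\sigma}c(\pi)=\ind\{\sigma\text{ has one block}\}.
\end{equation}

\begin{lemma}[Cumulant kernels are positive semidefinite]\label{lem:positive}
Assume LT. For all $a\ge1$ and $R<\infty$, the kernel $\kappa_a$ is positive semidefinite on $\Theta_R$, and $\iint_{\Theta_R^2}\kappa_\sigma\,d\nu\,d\nu\ge0$ for every partition $\sigma$.
\end{lemma}
\begin{proof}
For a bounded continuous $f$ vanishing outside $\Theta_R$, define the tensor
\[
T_d(f)=q^{-a/2}\sum_\pi c(\pi)\bigotimes_{I\in\pi}\E\bigl[f(\vartheta_d(x))\,x^{\otimes I}\bigr]\in(\R^d)^{\otimes a},
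\]
where the factor indexed by $I$ occupies the positions in $I$. The expectations exist because $x$ is bounded on $\{\rho(x)\le R\}$. Take independent copies $x_I$, $I\in\pi$, and $x'_J$, $J\in\pi'$, of $x$. Then $\langle T_d(f),T_d(f')\rangle$ equals
\[
\sum_{\pi,\pi'}c(\pi)c(\pi')\,\E\Bigl[\prod_If(\vartheta_d(x_I))\prod_Jf'(\vartheta_d(x'_J))\prod_{I,J}(x_I^\top x'_J/q)^{\abs{I\cap J}}\Bigr].
\]
By LT and H\"older's inequality, the integrands are bounded in $L^2$ for large $d$. Lemma~\ref{lem:ci} shows that the sum converges to
\begin{equation}
L(f,f')=\sum_{\pi,\pi'}c(\pi)c(\pi')\,\E\Bigl[\prod_If(\theta_I)\prod_Jf'(\theta'_J)\prod_{I,J}\mu_{\abs{I\cap J}}(\theta_I,\theta'_J)\Bigr],
\end{equation}
where all $\theta_I,\theta'_J$ are independent with law $\nu$. Every finite matrix $(L(f_i,f_j))$ is a limit of Gram matrices, so it is positive semidefinite. By dominated convergence, this remains true for bounded measurable $f_i$ vanishing outside $\Theta_R$.

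Choose refining finite partitions $\mathcal P_N$ that generate the Borel sets of $\Theta_R$, and ignore null cells. For $\theta,\theta'$ in the cells $B,B'$, define
\[
L_N(\theta,\theta')=L\bigl(\ind_B/\nu(B),\ \ind_{B'}/\nu(B')\bigr).
\]
This is a positive semidefinite step kernel. It is the expectation of
\[
\sum_{\pi,\pi'}c(\pi)c(\pi')\prod_{I,J}\mu_{\abs{I\cap J}}(\theta_I,\theta'_J)
\]
when the $\theta_I$ are drawn independently from the cell of $\theta$, and the $\theta'_J$ from the cell of $\theta'$. If $(\theta,\theta')$ is distributed according to $\nu\otimes\nu$ on $\Theta_R^2$, then so is each pair $(\theta_I,\theta'_J)$, and both pairs lie in the same product cell. Martingale convergence gives, for all $k$ and finite $p$,
\[
\norm{\mu_k(\theta_I,\theta'_J)-\mu_k(\theta,\theta')}_p\le2\norm{\mu_k-\E(\mu_k\mid\mathcal P_N\otimes\mathcal P_N)}_p\to0.
\]
By the inequalities of H\"older and Jensen, $L_N$ therefore converges in every $L^p(\Theta_R^2)$, $p<\infty$. By \eqref{eq:mobius}, its limit is
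\begin{equation}\label{eq:meet}
\sum_{\pi,\pi'}c(\pi)c(\pi')\mu_{\pi\wedge\pi'}
=\sum_\sigma\kappa_\sigma\Bigl(\sum_{\pi\ge\sigma}c(\pi)\Bigr)^2=\kappa_a.
\end{equation}
This proves the first assertion. By the Schur product theorem, a product of positive semidefinite step kernels has a nonnegative integral. Passing to the limit proves the second.
\end{proof}

The Gram-matrix step is a form of reflection positivity, as used for graph limits by \citet{LovaszSzegedy2006}. Identity \eqref{eq:meet} is the classical diagonalization of a meet matrix \citep{Wilf1968}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $R$, and take all integrals and norms over $\Theta_R^2$. Let $s$ be even. Expand $\mu_{as}$ by \eqref{eq:mobius}. Every term has a nonnegative integral by Lemma~\ref{lem:positive}, so we may keep only the partitions into $s$ blocks of size $a$. With \eqref{eq:limitmoments}, this yields
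\[
\omega_R(as)^{as}\ge\iint\mu_{as}\ge\frac{(as)!}{(a!)^s\,s!}\,\norm{\kappa_a}_s^s.
\]
Since $s!\le s^s$ and $(as)!\ge(as/e)^{as}$,
\begin{equation}\label{eq:cumulantbound}
\norm{\kappa_a}_1\le\norm{\kappa_a}_s\le a!\,s\Bigl(\frac{e\,\omega_R(as)}{as}\Bigr)^a.
\end{equation}
Write $\omega_R(p)=\eps(p)p/\log p$ with $\eps(p)\to0$, and choose $s=2^a$. Using $a!\le a^a$ and $\log(as)\ge a\log2$, we obtain
\[
\norm{\kappa_a}_1\le\{8\,\eps(a2^a)\}^a.
\]
Hence $\sum_aN^a\norm{\kappa_a}_1<\infty$ for every integer $N$. It follows that $\abs{\kappa_a}^{1/a}\to0$ almost everywhere on $\Theta_R^2$.

For almost every pair of types, $\Lambda(z)=\sum_a\kappa_a(\ii z)^a/a!$ is therefore entire, with $\abs{\Lambda(z)}=O(e^{\delta\abs z})$ for every $\delta>0$. Because $\omega_R(p)=o(p)$, the conditional law has exponential moments of all orders almost surely. Its characteristic function is thus entire. It equals $e^\Lambda$ near zero, and hence everywhere. By Lemma~\ref{lem:ost}, the conditional law is $N(\kappa_1,\kappa_2)$.

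Let $R\to\infty$ and set $v=\kappa_2$. Then $\iint v\le\E Y_{12}^2\le1$, and $v$ is positive semidefinite by Lemma~\ref{lem:positive} and dominated convergence. Lemma~\ref{lem:ci} identifies $\kappa_1$ and supplies the conditional independence.
\end{proof}

\begin{remark}
Under SG-D, Lemma~\ref{lem:ost} is unnecessary. The right side of \eqref{eq:cumulantbound} is then $O(s^{1-a/2})$, and letting $s\to\infty$ gives $\kappa_a=0$ for every $a\ge3$.
\end{remark}

\section{Latent covariances and a high-probability decomposition}\label{sec:hw}
Under SG-D, the variance kernel can be built at finite $d$. The starting point is an identity for completions. Since $\E(w\mid\cF)=0$, we have $\E(gg^\top\mid\cF)=yy^\top+V$. Hence
\begin{equation}\label{eq:wick}
y=\E(g\mid\cF),\qquad yy^\top-\Gamma=\E(gg^\top-I\mid\cF).
\end{equation}

\begin{lemma}[Exponential moments]\label{lem:mgf}
Let $y$ have a completion. For every vector $t$ and every matrix $B$ with $\norm B_\op\le c$, of the size required in each expression,
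\begin{equation}\label{eq:mgf}
\E e^{t^\top y}\le e^{\abs t^2/2},\qquad
\E e^{\abs{By}^2}\le e^{C\norm B_\F^2},\qquad
\E e^{y^\top By-\tr(B\Gamma)}\le e^{C\norm B_\F^2}.
\end{equation}
The last bound also holds with $\bar\Gamma$ in place of $\Gamma$. Conditionally on $\cF$, all three hold with $(w,V)$ in place of $(y,\Gamma)$.
\end{lemma}
\begin{proof}
For $(g,I)$ these are Gaussian integrals. By \eqref{eq:wick} and Jensen's inequality, they pass to $(y,\Gamma)$ and to $(y,\bar\Gamma)$.

For $w$, the first bound is Gaussian concentration for the Lipschitz function $t^\top\phi(\zeta)$. The second follows by taking $t=\sqrt2B^\top\xi$ and averaging over a standard Gaussian $\xi$. For the third we may assume that $B$ is symmetric. The gradient of $\zeta\mapsto\phi(\zeta)^\top B\phi(\zeta)$ has norm at most $2\abs{Bw}$, so Lemma~\ref{lem:gauss}(a) reduces the third bound to the second.
\end{proof}

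\begin{theorem}[Hanson--Wright inequality with a latent covariance]\label{thm:hw}
Assume SG-D. There is a measurable matrix-valued function $\Sigma_x$ of $x$ such that
\begin{equation}
0\preceq\Sigma_x\preceq CK^2\Sigma,\qquad\E\Sigma_x=\Sigma,
\end{equation}
and, for every symmetric $A$ and $u\ge0$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:hw}
\abs{x^\top Ax-\tr(A\Sigma_x)}\le CK^2\bigl(\norm{\Sigma^{1/2}A\Sigma^{1/2}}_\F\sqrt u+\norm{\Sigma^{1/2}A\Sigma^{1/2}}_\op\,u\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Write $x=C_0K\Sigma^{1/2}y$ with $y$ in the range of $\Sigma$. By Lemma~\ref{lem:completion}, $y$ has a completion. Define
\begin{equation}\label{eq:latent}
\Sigma_x=C_0^2K^2\,\Sigma^{1/2}\bar\Gamma\,\Sigma^{1/2}.
\end{equation}
The order bounds follow from $0\preceq\bar\Gamma\preceq I$, and the mean follows from \eqref{eq:wick}. Chernoff's method and the third bound in \eqref{eq:mgf} give \eqref{eq:hw}.
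\end{proof}

One function $\Sigma_x$ serves for all $A$. Thus the quadratic forms of any sub-Gaussian vector obey the inequality that they would obey for a bounded mixture of centered Gaussian laws.

\begin{corollary}[Dual decomposition without independent factors]\label{cor:dual}
Assume SG-D and put $\tau_j=\tr(\Pi_0\Sigma_{x_j})$ for $1\le j\le n$. These variables are independent, lie in $[0,CK^2\tau_0]$, and have mean $\tau_0$. With probability at least $1-2e^{-u}$,
\begin{equation}
\Bigl\|S_D-A_s-\frac1rP_n\diag(\tau_1,\ldots,\tau_n)P_n\Bigr\|_\op
\le\frac{CK^2}{r}\bigl\{q_0\sqrt{n+u}+b_0(n+u)\bigr\}.
\end{equation}
\end{corollary}
\begin{proof}
Concatenate the vectors $y_1,\ldots,y_n$ into $y$. For a unit $a\in\R^n$, let $B=aa^\top\otimes\Pi_0\Sigma$. Then
\[
a^\top\{X^\top\Pi_0X-\diag(\tau_j)\}a=C_0^2K^2\{y^\top By-\tr(B\bar\Gamma)\},
\]
with $\norm B_\F=q_0$ and $\norm B_\op=b_0$. Apply \eqref{eq:mgf} and a union bound over a $1/4$-net of the sphere with at most $9^n$ points. Multiplication by $P_n$ does not increase the norm.
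\end{proof}

This extends the decomposition of \citet{Nakayama2026} to SG-D, with the scalar noise floor replaced by one floor per observation. Norm bounds of this type for the off-diagonal part are already available by decoupling; see \citet{AbbeFanWang2022}. The next section concerns its distribution.

\section{The optimal rate and growing sample sizes}\label{sec:rate}
\begin{theorem}[Lyapunov bound for sub-Gaussian bilinear forms]\label{thm:rate}
Let $(y,\phi)$ and $(y',\phi')$ be independent vectors with completions, in $\R^p$ and $\R^{p'}$. Let $A\in\R^{p\times p'}$ and $\Delta=\tr(A^\top\Gamma A\Gamma')$. For all measurable complex-valued $F,F'$ of modulus at most one,
\begin{equation}\label{eq:rate}
\Bigl|\E\Bigl[F(y)F'(y')\bigl(e^{\ii y^\top Ay'}-e^{-\Delta/2}\bigr)\Bigr]\Bigr|\le C\norm A_\op\bigl(1+\norm A_\F^2\bigr).
\end{equation}
The same bound holds with $\Delta$ replaced by $\bar\Delta=\tr(A^\top\bar\Gamma A\bar\Gamma')$.
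\end{theorem}

The difficulty is to remove the dependent summands $w,w'$ from an oscillating integral. We first remove them from the positive kernel $e^{g^\top Ag'}$, where multiplicative errors can be controlled. A power series with positive semidefinite coefficients then carries the estimate from the real to the imaginary axis.

Write $b=\norm A_\op>0$ and $Q=1+\norm A_\F^2$, and note that $0\le\Delta\le Q$. The left side of \eqref{eq:rate} is at most two. We may therefore assume that $bQ\le c_*$, where the absolute constant $c_*$ is chosen after all other constants. Call a random variable $U$ \emph{small} if
\begin{equation}\label{eq:small}
\E\exp\{\abs U/(Cb)\}\le e^{CQ}
\end{equation}
for an absolute constant $C$. A sum of boundedly many small variables is small, and so is an average of small variables with a common constant. By Lemma~\ref{lem:mgf}, the following variables are small:
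\begin{equation}\label{eq:smalllist}
bQ,\qquad b\abs{A^\top y}^2,\qquad y^\top ABA^\top y-\tr(ABA^\top\Gamma).
\end{equation}
Here $B$ is any random matrix with $\norm B_\op\le1$ that is independent of $(y,\phi,\zeta)$. Indeed, $ABA^\top/b$ has operator norm at most $b$ and squared Frobenius norm at most $Q$. The same holds for $(w,V)$, and for the primed vectors with $A^\top$ in place of $A$.

\begin{lemma}[Change of measure]\label{lem:tilt}
Let $U$ be real and small, and let $\Omega>0$ satisfy $\E\Omega^{4},\E\Omega^{-4}\le e^{CQ}$. For a $\sigma$-field $\cG$, write $\E^\Omega(\cdot)=\E(\Omega\,\cdot\mid\cG)/\E(\Omega\mid\cG)$. Then $\E^\Omega U$ and $\log\E^\Omega e^U$ are small.
\end{lemma}
\begin{proof}
Let $\beta=1/(2Cb)\ge1$, with $C$ from \eqref{eq:small}. By Jensen's inequality, both variables have modulus at most $\beta^{-1}\log\E^\Omega e^{\beta\abs U}$. The inequalities of H\"older and Jensen give
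\[
\E\,\E^\Omega e^{\beta\abs U}=\E\frac{\Omega e^{\beta\abs U}}{\E(\Omega\mid\cG)}
\le(\E e^{2\beta\abs U})^{1/2}(\E\Omega^4\,\E\Omega^{-4})^{1/4}\le e^{CQ}.\qedhere
\]
\end{proof}

Define $\cE(y,y')=\exp(y^\top Ay'-\Delta/2)$. Whenever $g$ or $g'$ is substituted in this or a later kernel, it carries the zero completion, so its $\Gamma$ is the identity. Both $\cE(y,y')$ and $e^{sw^\top Ay'}$, $0\le s\le1$, are admissible weights in Lemma~\ref{lem:tilt}. By \eqref{eq:mgf}, their powers $\pm4$ have expectation at most $e^{2Q}\E e^{8\abs{Ay'}^2}\le e^{CQ}$.

\begin{lemma}[Integrating one completion]\label{lem:onestep}
Let $\E_\zeta$ denote integration over $\zeta$ alone. Then $\E_\zeta\cE(g,y')=\cE(y,y')e^U$ with $U$ small.
\end{lemma}
\begin{proof}
Put $t=Ay'$ and $S=A\Gamma'A^\top$. Since $I-\Gamma=V$, we have
$U=\log\E_\zeta e^{t^\top w}-\tfrac12\tr(VS)$.
We use the Stein kernel obtained by Gaussian interpolation, as in \citet{Chatterjee2009}:
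\[
J=\Bigl\{\int_0^1\E_\xi\,D\phi(s\zeta+\sqrt{1-s^2}\,\xi)\,ds\Bigr\}D\phi(\zeta)^\top.
\]
Then $\norm J_\op\le1$. By Lemma~\ref{lem:gauss}(b), $\E_\zeta[w\,\psi(w)]=\E_\zeta[J\nabla\psi(w)]$ for smooth $\psi$ such that $\psi$ and $\nabla\psi$ grow at most exponentially.

Let $\E_s$ be $\E_\zeta$ tilted by $e^{st^\top w}$. Apply the identity to $\psi=e^{st^\top w}$. Then apply its $k$th coordinate to $\psi=(Sw)_ke^{st^\top w}$ and sum over $k$. The results are
\[
\E_s[t^\top w]=s\,\E_s[t^\top Jt],\qquad
\E_s[w^\top Sw]=\E_s[\tr(JS)+s(Sw)^\top Jt].
\]
Since $\log\E_\zeta e^{t^\top w}=\int_0^1\E_s[t^\top w]\,ds$, it follows that
\[
U=\int_0^1s\,\E_s\Bigl[\{t^\top Jt-\tr(JS)\}+\{w^\top Sw-\tr(VS)\}-s(Sw)^\top Jt\Bigr]ds.
\]
The first term in braces is a centered quadratic form in $y'$, and $J$ is independent of $(y',\phi')$. The second is a centered quadratic form in $w$, and $S$ is independent of $(y,\phi,\zeta)$. The last term has modulus at most $b(\abs{A^\top w}^2+\abs{Ay'}^2)/2$. All three are small by \eqref{eq:smalllist}. Apply Lemma~\ref{lem:tilt} for each $s$ and integrate.
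\end{proof}

We next introduce a Mehler kernel with random covariances. Take new independent standard Gaussian vectors $\xi,\xi'$, and put
\begin{equation}
\hat y=y+\ii\Gamma^{1/2}\xi,\qquad\hat y'=y'+\ii\Gamma'^{1/2}\xi',\qquad
M_\alpha(y,y')=\E_{\xi,\xi'}\exp(\alpha\,\hat y^\top A\hat y').
\end{equation}
Transposes are taken without complex conjugation.

\begin{lemma}[Expansion of the Mehler kernel]\label{lem:mehler}
For $\alpha\in\{1,\ii\}$,
\begin{equation}
M_\alpha(y,y')=\exp\bigl(\alpha\,y^\top Ay'-\alpha^2\Delta/2+U_\alpha\bigr),
\end{equation}
where $U_\alpha$ is small and $U_1$ is real.
\end{lemma}
\begin{proof}
Let $B=A^\top\Gamma A$, $H=\Gamma'^{1/2}B\Gamma'^{1/2}$, and $a=\Gamma'^{1/2}(\alpha A^\top y-\alpha^2By')$. Integrating first over $\xi$ and then over $\xi'$ gives
\[
M_\alpha=\det(I-\alpha^2H)^{-1/2}\exp\Bigl\{\alpha y^\top Ay'-\frac{\alpha^2}2y'^\top By'-\frac12a^\top(I-\alpha^2H)^{-1}a\Bigr\}.
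\]
We have $\tr H=\Delta$, $\norm H_\op\le b^2$, $\norm H_\F^2\le b^2Q$, and $\abs{By'}\le b\abs{Ay'}$. The logarithm of the determinant factor is therefore $\alpha^2\Delta/2+O(b^2Q)$. With $S=A\Gamma'A^\top$, the last quadratic form differs from $\alpha^2y^\top Sy$ by at most $Cb(\abs{A^\top y}^2+\abs{Ay'}^2)$. Hence
\[
\abs{U_\alpha}\le\abs{y'^\top By'-\Delta}+\abs{y^\top Sy-\Delta}+Cb\bigl(\abs{A^\top y}^2+\abs{Ay'}^2+Q\bigr).
\]
Since $\Delta=\tr(B\Gamma')=\tr(S\Gamma)$, every term is small by \eqref{eq:smalllist}.
\end{proof}

\begin{lemma}[Approximate hypercontractivity]\label{lem:hyper}
For nonzero $f\in L^2$, let $\chi(f)=e^Q\norm f_2/\norm f_1$. There is $\delta=Cb\le1/2$ such that, for all nonzero nonnegative $f\in L^2(\cF)$ and $f'\in L^2(\cF')$,
\begin{equation}
\E[ff'M_1(y,y')]\le\norm f_1\norm{f'}_1\{\chi(f)\chi(f')\}^\delta.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar M=\E\{M_1(g,g')\mid\cF,\cF'\}$. Lemma~\ref{lem:gauss}(c) and contraction of conditional expectations give
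\begin{equation}\label{eq:exacthyper}
\E\bar M^2\le e^{2Q},\qquad\E[hh'\bar M]\le\norm h_{1+b}\norm{h'}_{1+b}
\end{equation}
for nonnegative $\cF$-measurable $h$ and $\cF'$-measurable $h'$. For the second bound, apply that lemma to $\E(h\mid g)$ and $\E(h'\mid g')$.

Write $\Omega_1\approx\Omega_2$ when $\log(\Omega_1/\Omega_2)$ is small. Lemma~\ref{lem:mehler} gives $M_1(g,g')\approx\cE(g,g')$. By Lemmas~\ref{lem:tilt} and~\ref{lem:onestep},
\[
\E_\zeta M_1(g,g')\approx\E_\zeta\cE(g,g')\approx\cE(y,g').
\]
The same two lemmas, with the roles of the vectors exchanged, give
\[
\bar M\approx\E_{\zeta'}\cE(y,g')\approx\cE(y,y')\approx M_1(y,y'),
\]
where the last step is Lemma~\ref{lem:mehler} again. Thus $M_1(y,y')=\bar Me^U$ with $U$ small.

Put $\eps=2Cb$, with $C$ the constant of $U$ in \eqref{eq:small}, and $p_*=(1+b)/(1-\eps)\le2$. By H\"older's inequality and \eqref{eq:exacthyper},
\[
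\E[ff'\bar Me^U]\le\bigl(\E[(ff')^{1/(1-\eps)}\bar M]\bigr)^{1-\eps}\bigl(\E\bar M^2\,\E e^{2\abs U/\eps}\bigr)^{\eps/2}
\le e^{CbQ}\norm f_{p_*}\norm{f'}_{p_*}.
\]
Finally, $\norm f_{p_*}\le\norm f_1(\norm f_2/\norm f_1)^{2(1-1/p_*)}$ and $1-1/p_*\le b+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: passage to the imaginary axis.} Let $A=ODO'^\top$ be a singular value decomposition with $D$ square and diagonal. For $f,f'$ as in Lemma~\ref{lem:hyper}, define
\[
N_k=\E\bigl[f\,(D^{1/2}O^\top\hat y)^{\otimes k}\bigr],\qquad
N'_k=\E\bigl[f'\,(D^{1/2}O'^\top\hat y')^{\otimes k}\bigr].
\]
These tensors are real, because $\xi$ and $\xi'$ are symmetric. Expanding the exponential gives
\begin{equation}\label{eq:fock}
\E[ff'(M_\alpha-1)]=\sum_{k\ge1}\frac{\alpha^k}{k!}\langle N_k,N'_k\rangle.
\end{equation}
The interchange is justified by Cauchy--Schwarz, since $\exp(2\abs{\hat y^\top A\hat y'})\le\exp\{b(\abs{\hat y}^2+\abs{\hat y'}^2)\}$ is integrable by \eqref{eq:mgf}.

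Apply \eqref{eq:fock} with $\alpha=1$ to two independent copies of $(y,\phi,f)$ and the matrix $ODO^\top$. This matrix has the same $b$ and $Q$ as $A$, so Lemma~\ref{lem:hyper} yields
\[
\sum_{k\ge1}\frac{\norm{N_k}_\F^2}{k!}\le\norm f_1^2\{\chi(f)^{2\delta}-1\}.
\]
The analogous bound holds for $N'_k$. Now take $\alpha=\ii$ in \eqref{eq:fock}. Cauchy--Schwarz and the inequality $(s^2-1)(t^2-1)\le(st-1)^2$ give
\begin{equation}\label{eq:imag}
\abs{\E[ff'(M_\ii-1)]}\le e^{2\delta Q}(\norm f_1\norm{f'}_1)^{1-\delta}(\norm f_2\norm{f'}_2)^\delta-\norm f_1\norm{f'}_1.
\end{equation}

\emph{Step 2: the factor $e^{-\Delta/2}$.} Splitting into real and imaginary parts, and then by sign, we may assume $0\le F,F'\le1$. Put
\[
G=2^{-1/2}D^{1/2}O^\top\Gamma OD^{1/2},\qquad G'=2^{-1/2}D^{1/2}O'^\top\Gamma'O'D^{1/2}.
\]
Then $\langle G,G'\rangle=\Delta/2$ and $\norm G_\F^2,\norm{G'}_\F^2\le Q$. Let $\eta$ be an independent matrix of standard Gaussian entries, and set
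\[
f_\eta=F(y)e^{\langle\eta,G\rangle-\norm G_\F^2/2},\qquad
f'_\eta=F'(y')e^{-\langle\eta,G'\rangle-\norm{G'}_\F^2/2}.
\]
These functions are nonnegative, and $\E_\eta f_\eta f'_\eta=FF'e^{-\Delta/2}$. With norms taken at fixed $\eta$,
\[
m_1:=\E_\eta\norm{f_\eta}_1\norm{f'_\eta}_1=\E[FF'e^{-\Delta/2}]\le1,\qquad
\E_\eta\norm{f_\eta}_2\norm{f'_\eta}_2\le e^Q.
\]
The second bound follows from $\E_\eta\norm{f_\eta}_2^2\le e^Q$ and its primed version. Average \eqref{eq:imag} over $\eta$ and use H\"older's inequality. Since $m_1^{1-\delta}\le(1-\delta)m_1+\delta$,
\begin{equation}\label{eq:almost}
\abs{\E[FF'e^{-\Delta/2}(M_\ii-1)]}\le e^{3\delta Q}m_1^{1-\delta}-m_1\le e^{3\delta Q}-1+\delta\le CbQ.
\end{equation}

\emph{Step 3: removal of the remainders.} By Lemma~\ref{lem:mehler}, $e^{-\Delta/2}M_\ii=e^{\ii y^\top Ay'}e^{U_\ii}$. Jensen's inequality and \eqref{eq:small} give
\[
\E\abs{e^{U_\ii}-1}\le\E e^{\abs{U_\ii}}-1\le e^{CbQ}-1\le C'bQ.
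\]
Together with \eqref{eq:almost}, this proves \eqref{eq:rate}.

For the last assertion, fix a symmetric $S$ and let $Z=y^\top Sy-\tr(S\Gamma)$. Then $\tr\{S(\bar\Gamma-\Gamma)\}=Z-\E(Z\mid y)$. By \eqref{eq:wick}, its $L^2$ norm is at most $\sqrt2\norm S_\F$. Use this conditionally with $S=A\Gamma'A^\top$, and then for $y'$ with $S=A^\top\bar\Gamma A$. The result is $\E\abs{\Delta-\bar\Delta}\le Cb\sqrt Q$, which suffices because $\Delta,\bar\Delta\ge0$.
\end{proof}

\begin{corollary}[Bulk Gram matrix at finite $d$ and $n$]\label{cor:joint}
Assume SG-D, take $\Sigma_x$ from \eqref{eq:latent}, and set $v_{jk}=\tr(\Pi_0\Sigma_{x_j}\Pi_0\Sigma_{x_k})/q_0^2$. For every real array $t=(t_{jk})_{j<k\le n}$ and all measurable $F_j$ with $\abs{F_j}\le1$,
\begin{equation}\label{eq:joint}
\Bigl|\E\Bigl[\prod_{j=1}^nF_j(x_j)\Bigl(e^{\ii\sum t_{jk}W^0_{jk}}-e^{-\frac12\sum t_{jk}^2v_{jk}}\Bigr)\Bigr]\Bigr|
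\le CK^6\,\frac{b_0}{q_0}\bigl(\sqrt n\,\abs t+\abs t^3\bigr).
\end{equation}
\end{corollary}
\begin{proof}
For $j=1,\ldots,n-1$ in turn, replace $\exp(\ii\sum_{k>j}t_{jk}W^0_{jk})$ by $\exp(-\frac12\sum_{k>j}t_{jk}^2v_{jk})$. At step $j$, condition on $x_1,\ldots,x_{j-1}$. The other factors then form a function of $x_j$ times a function of $(x_k)_{k>j}$, each of modulus at most one. Apply the second form of Theorem~\ref{thm:rate} with $y=y_j$, $y'=(y_k)_{k>j}$, and the block row
\[
A=C_0^2K^2q_0^{-1}\,[\,t_{jk}\Pi_0\Sigma\,]_{k>j}.
\]
Here $\bar\Delta=\sum_{k>j}t_{jk}^2v_{jk}$. With $s_j^2=\sum_{k>j}t_{jk}^2$, the error is at most $CK^6(b_0/q_0)(s_j+s_j^3)$. Sum over $j$.
\end{proof}

For an isotropic bulk, $b_0/q_0\asymp d^{-1/2}$, so the bound tends to zero for bounded $\abs t$ whenever $n/d\to0$. The order in $d$ cannot be improved. If the coordinates are independent copies of a bounded standardized variable with third moment $\gamma\ne0$, then
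\[
\operatorname{Im}\E e^{\ii W_{12}}\sim-\frac{e^{-1/2}\gamma^2}{6\sqrt d},
\]
whereas every centered Gaussian scale mixture has a real characteristic function.

\section{Cross-data matrices and statistical consequences}\label{sec:cdm}
Divide a sample of fixed size into data matrices $X_1,X_2$ with $n_1,n_2\ge2$ columns. The cross-data matrix is
\begin{equation}
C_D=\{(n_1-1)(n_2-1)\}^{-1/2}P_{n_1}X_1^\top X_2P_{n_2},
\end{equation}
and CDM estimates the spikes by its singular values. At the critical size $\lambda_i\asymp q_0$, signal and noise have the same order, so norm bounds cannot determine the limit.

\begin{corollary}[CDM at the critical spike size]\label{cor:cdm}
Assume LT-D. Let $m$ be fixed, $b_0/q_0\to0$, and $\lambda_i/q_0\to a_i<\infty$ for $i\le m$. Then $C_D/q_0$ is tight, and every limit point has the form
\begin{equation}\label{eq:cdm}
\frac1{\sqrt{(n_1-1)(n_2-1)}}\,P_{n_1}\Bigl[\sum_{i\le m}a_i\bar z_i(\theta_j)\bar z_i(\theta_k)+\sqrt{v(\theta_j,\theta_k)}\,g_{jk}\Bigr]_{j\le n_1<k}P_{n_2},
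\end{equation}
where $v\ge0$ is positive semidefinite and $\iint v=1$.
\end{corollary}
\begin{proof}
The vector $\Pi_0x$ satisfies LT-D. Run the proof of Theorem~\ref{thm:main} for $\Pi_0x$ and $W^0$, including $z_1(x),\ldots,z_m(x)$ among the coordinates of $\vartheta_d$. That proof uses only that each coordinate is a tight function of a single observation. All $\ell_i$ vanish because $b_0/q_0\to0$. Hence $W^0_{jk}\Rightarrow\sqrt{v(\theta_j,\theta_k)}\,g_{jk}$ along a subsequence, jointly with the signal scores. Conditioning and Minkowski's inequality give
\begin{equation}\label{eq:ui}
\norm{W^0_{12}}_p^2\le\frac{\omega(p)^2}{q_0^2}\sum_{i>m}\lambda_i\norm{h_i^\top x}_p^2\le\omega(p)^4.
\end{equation}
So all moments converge, and $\iint v=1$. The continuous mapping theorem gives \eqref{eq:cdm}.
\end{proof}

Independent factors correspond to $v=1$. A single moment decides whether this classical limit holds, in analogy with the theorem of \citet{NualartPeccati2005} for Wiener chaos.

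\begin{corollary}[Fourth-moment criterion]\label{cor:fourth}
Assume LT-D, with $m$ fixed and $b_0/q_0\to0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\E(W^0_{12})^4\to3$;
\item[(b)] for every fixed $n$, the variables $W^0_{jk}$, $j<k\le n$, are asymptotically independent $N(0,1)$ variables, and are asymptotically independent of the signal scores.
\end{enumerate}
\end{corollary}
\begin{proof}
Along any subsequence as in the preceding proof, \eqref{eq:ui} gives $\iint v=1$ and $\E(W^0_{12})^4\to3\iint v^2$. This limit equals three exactly when $v=1$ almost everywhere, so (a) implies (b). The converse follows from \eqref{eq:ui}.
\end{proof}

Even when $v$ is not constant, the signs of centered Gaussian variables do not depend on it. This gives a fixed-$n$ test of the hypothesis $\lambda_1/q\to0$, the non-strongly spiked eigenvalue model of \citet{AoshimaYata2018}.

\begin{corollary}[A distribution-free sign test]\label{cor:sign}
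Assume LT-D and
\[
\lim_{\eps\downarrow0}\limsup_{d\to\infty}\Pr(\abs{W_{12}}\le\eps)=0.
\]
Then $\lambda_1/q\to0$ if and only if, for every fixed $n$, the signs of $x_j^\top x_k$, $j<k\le n$, converge in law to independent fair signs.

Fix $n\ge3$, and reject when $W_{jk}W_{kl}W_{lj}>0$ for all distinct $j,k,l\le n$. The rejection probability tends to $2^{-\binom{n-1}2}$ if $\lambda_1/q\to0$, and to one if $\lambda_1/q\to1$.
\end{corollary}
\begin{proof}
No limit in \eqref{eq:main} has an atom at zero, so the signs converge along each subsequence given by Theorem~\ref{thm:main}. If $\ell_1=0$, they are conditionally independent and fair.

If $\ell_1>0$, uniform integrability shows that the $\bar z_i$ with $\ell_i>0$ are orthonormal. Hence $\kappa_1$ is a nonzero kernel, and so is $\E(\sign Y_{12}\mid\theta_1,\theta_2)$. The sum of the fourth powers of the eigenvalues of the latter kernel equals $\E\sign(Y_{12}Y_{23}Y_{34}Y_{14})$. This is positive, so the signs are not independent and fair.

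Exactly $2^{n-1}$ of the $2^{\binom n2}$ sign patterns make all triangle products positive, which gives the level. If $\lambda_1/q\to1$, then $W_{jk}-z_1(x_j)z_1(x_k)\to0$ in $L^2$. Every limiting triangle product is then a nonzero square.
\end{proof}

Five mean-zero observations thus give a test of asymptotic level $1/64$ that is consistent against a dominant spike.

\section{Failure modes and the critical exponent}\label{sec:failure}
\subsection{Poisson tails are the exact threshold}
Let the coordinates of $x$ be independent, equal to $\pm1$ with probability $d^{-1/2}/2$ each, and zero otherwise. Then $q=1$ and $\lambda_1=d^{-1/2}$. The variable $W_{12}$ is a sum of $\mathrm{Bin}(d,1/d)$ independent signs. Binomial moments are bounded by Poisson moments with the same mean, so
\[
\sup_d\norm{W_{12}}_p\le Cp/\log p\qquad(p\ge2).
\]
The limit is compound Poisson and has an atom at one. Since all $\ell_i$ vanish, \eqref{eq:main} would be a centered Gaussian scale mixture, which has no such atom. Hence $o(p/\log p)$ in LT cannot be replaced by $O(p/\log p)$.

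\subsection{Sub-exponential directions are insufficient}
Let $\eps_1,\ldots,\eps_s$ be independent signs and $x=(\eps_a\eps_{a'})_{a<a'}$, so that $d=\binom s2$ and $\Sigma=I$. Hypercontractivity for signs gives $\norm{u^\top x}_p\le(p-1)\abs u$ for $p\ge2$. However,
\[
W_{12}=\frac{(\eps^\top\eps')^2-s}{2\sqrt d}\Longrightarrow\frac{\chi_1^2-1}{\sqrt2},
\]
and this limit is not symmetric. Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:sign} both fail for uniformly sub-exponential linear functionals. In particular, no finite number of directional moment bounds would suffice.

\subsection{The variance kernel cannot be dropped}
In the example of \citet{Nakayama2026}, $x=\varrho u$ with $u$ uniform on the sphere of radius $\sqrt d$ and $\varrho^2$ independently uniform on $\{1/2,3/2\}$. Here $v(\theta_j,\theta_k)=\varrho_j^2\varrho_k^2$, and $\E W_{12}^4\to75/16$. Normalizing the observations repairs this example, but not others. Choose one of two orthogonal subspaces of dimension $d/2$ at random, and draw $x$ uniformly from its sphere of radius $\sqrt d$. Then $\Sigma=I$ and $\abs x$ is constant, while $v$ equals two within a subspace and zero across subspaces.

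\subsection{Power-spiked models}
Suppose $\lambda_i\asymp d^{\alpha_i}$ for $i\le m$, and the bulk eigenvalues are bounded away from zero and infinity. Then $q_0\asymp\sqrt d$. \citet{Nakayama2026} identifies $\alpha_i=1/2$ heuristically as the boundary for eigenvalue recovery, and leaves the behavior at that exponent open. For CDM, Corollary~\ref{cor:cdm} gives its form under LT-D.

\section{Discussion}\label{sec:discussion}
Independent factors are usually assumed for two purposes: to obtain normal noise and to obtain homogeneous noise. These turn out to be separate properties. Normality follows from light tails and the positivity of inner products. Homogeneity is an additional condition, and Corollary~\ref{cor:fourth} characterizes it.

The results have several limits. The tail threshold is exact for inner products, but for linear functionals we do not decide moment growth between $p/\log p$ and $p$. Theorem~\ref{thm:rate} bounds characteristic functions; we do not prove an optimal Kolmogorov bound. The latent covariance depends on the unknown law, and we give no estimator of it. Finally, the distributional results concern off-diagonal entries. They describe CDM directly, whereas NRM also depends on the random diagonal in Corollary~\ref{cor:dual}.

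\section{Conclusion}\label{sec:conclusion}
For tails lighter than Poisson, every HDLSS limit of the off-diagonal dual matrix is a score matrix plus conditionally Gaussian noise, whatever the dependence among coordinates. For sub-Gaussian data, one latent covariance centers all quadratic forms and determines the noise variances, with an approximation error of the same order as under independence.

\end{document}
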